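# The Statistical Price of Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

The strategic loss of Lechner and Urner charges a decision rule for every agent whom it misclassifies or gives a reason to manipulate. With two outcomes, every VC class is learnable under this loss, on every manipulation graph. We determine what happens for arbitrary outcomes and preferences. To each preference domain we attach a function $\kappa$, a weighted form of the Helly number of its contour sets. We prove that the worst-case loss of learning a class of dimension $d$ from $n$ agents in the realizable case is $\kappa(n/d)$, up to logarithmic factors. The lower bound applies to improper learners, and also to the usual error after best response.

Evaluating $\kappa$ reveals large differences between familiar domains. Incentive compatibility is essentially free when the agents agree on a worst outcome. With unrestricted preferences over $k$ outcomes, it multiplies the sample complexity by about $k$. With single-peaked preferences on an interval, it makes a class of pseudo-dimension one unlearnable. For $m$ simultaneous binary decisions it can require $2^{\Omega(m)}$ samples, although polynomially many suffice if the rule may use lotteries.

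## 1 Introduction

A school places students in tracks, a clinic sets doses, and an employer assigns shifts. When the rule for such a decision is learned from data and then published, people may misreport their features to obtain an outcome they like better. Unlike the approval of a loan, these decisions have many outcomes, and people disagree about which are good. Often the institution cannot refuse to decide.

The learning theory of strategic classification has concentrated on two outcomes. Even there, accuracy after best response can be unlearnable for a class of finite VC dimension (Zhang and Conitzer 2021; Sundaram et al. 2021). Lechner and Urner (2022) found a way around this obstacle. Their *strategic loss* asks that a rule be both correct and incentive compatible for most agents. Under this loss every VC class is learnable, however complicated the available manipulations are.

Does this guarantee come from asking for incentive compatibility, or from having only two outcomes? The known results suggest the former. The guarantee is obtained by treating manipulation as a restricted adversarial attack, and robustness to arbitrary attacks has no worst-case statistical cost (Montasser 2026; Hanneke and Shaeiri 2026).

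We show that self-interested agents can be much harder to learn against than adversaries, and we identify exactly when. Each agent is tempted by some outcomes, namely those she prefers to her correct one. At a report whose correct outcome is uncertain, the learner must still choose something, and its choice should tempt nobody who can make that report. This is difficult when it takes many agents' tempting outcomes to cover the outcome space. Our main result is that a weighted measure of such covers determines the whole worst-case learning curve.

### 1.1 Related work

Strategic classification was formulated by Hardt et al. (2016). Zhang and Conitzer (2021) studied its sample complexity on manipulation graphs. Sundaram et al. (2021) allowed agents to have different preferences over two labels. Later work obtains learnability of the best-response error by restricting the manipulations, through bounded degree (Cohen et al. 2024) or geometric definability (Filmus et al. 2026). Like Lechner and Urner, we leave the graph unrestricted.

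Narasimhan and Parkes (2016) learn assignment mechanisms that are strategyproof by construction. Our classes need only contain a rule that is incentive compatible on the unknown population. Dekel, Fischer, and Procaccia (2010) study manipulation of the training data, whereas our agents manipulate the published rule.

Montasser, Hanneke, and Srebro (2019) proved that VC classes are robustly learnable, and Attias and Hanneke (2023) treated real-valued classes. Montasser (2026) and Hanneke and Shaeiri (2026) obtained optimal realizable rates by bagging. Our upper bound uses the binomial bagging of Hanneke and Shaeiri, and Lemma 1 is a form of the leave-one-out bounds in these two papers.

Helly-type numbers of a *hypothesis class* govern proper learning (Bousquet et al. 2020), and Hanneke and Shaeiri combine the associated projection step with bagging. Our rounding step is a weighted, pointwise relative of that idea. Helly numbers of label sets also appear in online learning (Raman, Subedi, and Tewari 2024). The main new ingredients here are the weighted parameter, a matching lower bound against *all* learners for *every* preference domain, and the evaluation of the parameter.

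### 1.2 Overview on contributions

**The learning curve.** We define the Helly profile $\kappa$ of a preference domain. It bounds the minimax strategic loss from above (Theorem 1) and from below (Theorem 2), up to logarithmic factors.

**Learnability.** Suppose the sets of tempting outcomes have finite VC dimension. Then all classes of finite dimension are learnable on all graphs if and only if $\kappa(s)\to0$ (Theorem 3).

**Standard preference domains.** We estimate $\kappa$ for unrestricted, single-peaked and lexicographic preferences, and for lotteries (Theorem 4). This gives an unlearnable class of pseudo-dimension one, and an exponential separation between deterministic and randomized decisions (Corollary 2).

Proofs are collected in the appendix.

## 2 Setup

### 2.1 Strategic Classification with Many Outcomes

Let $\mathcal X$ be a countable feature space and $\mathcal Y$ a set of outcomes. A *manipulation graph* on $\mathcal X$ has an edge $x\to z$ when an agent with features $x$ can report $z$.

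A *type* $\tau=(y,\succeq)$ consists of a correct outcome $y$ and a weak order $\succeq$ on $\mathcal Y$. Its *temptation set* is the strict upper contour set
$$U_\tau=\{o\in\mathcal Y: o\succ y\}.$$
A *preference domain* is a countable set of types in which at least two correct outcomes occur. We write $\mathcal U$ for its family of temptation sets. We assume that every cover of $\mathcal Y$ by members of $\mathcal U$ has a finite subcover. This holds if $\mathcal Y$ is finite, or if $\mathcal Y$ is compact and preferences are continuous.

**Definition 1.** The *strategic loss* of $h:\mathcal X\to\mathcal Y$ on an agent $(x,\tau)$ with $\tau=(y,\succeq)$ is
$$\ell^{\to}(h,x,\tau)=\mathbb 1\big[\,h(x)\ne y\ \text{ or }\ h(z)\succ h(x)\text{ for some }z\text{ with }x\to z\,\big].$$

When $\mathcal Y=\{0,1\}$ and everyone prefers $1$, this is the loss of Lechner and Urner.

### 2.2 Basic Learning Theoretic Notions

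For a distribution $P$ over agents, $\mathcal L_P(h)$ is the expected strategic loss. We call $P$ *realizable* by a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ if $\mathcal L_P(h)=0$ for some $h\in\mathcal H$.

A learner knows $\mathcal H$ and the graph, and sees $n$ independent agents with their true features and types. It may be randomized and may output any function $g:\mathcal X\to\mathcal Y$. The minimax loss is
$$\mathcal E_n(\mathcal H,\to)=\inf_{\text{learners}}\ \sup_{P\text{ realizable}}\ \mathbb E\,\mathcal L_P(g).$$
Expectations are outer expectations where necessary.

**Definition 2.** A *test* is a pair $(z,V)$, where $z\in\mathcal X$ and $V$ is either a temptation set or a set $\mathcal Y\setminus\{o\}$. A rule $h$ *fails* the test if $h(z)\in V$.

Let $\Pi_{\mathcal H}(N)$ be the largest number of pass/fail patterns that $\mathcal H$ produces on $N$ tests. The *contour dimension* $\mathrm{cd}(\mathcal H)$ is the largest number of tests on which all patterns occur. The *graph dimension* $\mathrm{gd}(\mathcal H)$ is defined in the same way, using only the sets $\mathcal Y\setminus\{o\}$.

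Neither dimension depends on the manipulation graph, and for two outcomes both equal the VC dimension. The lemmas of Sauer and Natarajan (see Shalev-Shwartz and Ben-David 2014) give
$$\Pi_{\mathcal H}(N)\le (N+1)^{\mathrm{cd}(\mathcal H)},\qquad \Pi_{\mathcal H}(N)\le (Nk^2)^{\mathrm{gd}(\mathcal H)}\quad\text{if }|\mathcal Y|=k. \tag{1}$$

The tests *of an agent* $(x,\tau)$ are $(x,\mathcal Y\setminus\{y\})$ and all $(z,U_\tau)$ with $x\to z$. A rule has loss one on the agent exactly when it fails one of her tests.

### 2.3 Comparison with Other Objectives

The *best-response error* counts the agents who end with an incorrect outcome after choosing their best report. Agents stay truthful unless they strictly gain. This error is at most the strategic loss. Conversely, our lower bounds count only agents who can reach an outcome in their temptation set, or who have no outgoing edges and are misclassified. Both kinds end with an incorrect outcome. Hence all our bounds on $\mathcal E_n$ also hold for the best-response error, over the same realizable distributions.

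The *adversarial loss* requires $h(z)=y$ at every reachable $z$. Under that loss, graph dimension $r$ always permits the rate $O(r\log(n)/n)$: apply Lemma 1 to the tests $(z,\mathcal Y\setminus\{y\})$ and take a majority vote. Adversarial realizability fixes the outcome at every reachable report. Strategic realizability only excludes some outcomes there, so there may be no majority to follow.

## 3 Learnability with the Strategic Loss

### 3.1 Warm up: Covers and the Helly Profile

**Example 1.** Suppose an ensemble of rules splits evenly among $k$ outcomes at a report $z$. For each outcome, some agent can reach $z$ and is tempted by that outcome alone. Each of these agents is tempted by only a $1/k$ fraction of the ensemble. Yet every possible decision at $z$ tempts one of them.

A *minimal cover* is a finite family $\mathcal C\subseteq\mathcal U$ whose union is $\mathcal Y$ and none of whose proper subfamilies has this property. The largest size of a minimal cover is the Helly number of the complements of the temptation sets.

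That number is too pessimistic for learning. A learner can break up long covers by giving up on a few types, and it can protect the remaining types to different degrees. The next definition accounts for both options.

**Definition 3.** A weighting $w:\mathcal U\to[0,\frac12]$ is *admissible* if $\sum_{U\in\mathcal C}w(U)\le1$ for every minimal cover $\mathcal C$ all of whose members have positive weight. For $s>0$ and a finitely supported distribution $\mu$ on $\mathcal U$, let
$$\kappa_\mu(s)=\min_{w\text{ admissible}}\ \mathbb E_{U\sim\mu}\min\Big\{1,\frac1{s\,w(U)}\Big\},$$
where $1/0=\infty$. The *Helly profile* of the domain is $\kappa(s)=\sup_\mu\kappa_\mu(s)$.

The profile is nonincreasing and satisfies $\kappa(s)\le a\,\kappa(as)$ for $a\ge1$. A logarithmic factor in its argument therefore changes its value by at most that factor.

**Observation 1.**

(a) If every minimal cover has at most $t$ members, where $t\ge2$, then $\kappa(s)\le t/s$.

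(b) Suppose every subfamily of $\mu$-mass greater than $1-\gamma$ contains a minimal cover with at least $t$ members. Then $\kappa(s)\ge\gamma\min\{1,t/s\}$.

### 3.2 The Upper Bound

The learner trains a consistent rule on every subset of the sample. It also draws a random admissible weighting $w$. At each report, it avoids every temptation set $U$ that receives less than a $w(U)$ fraction of the votes. Admissibility ensures that an outcome remains available.

**Theorem 1.** For every class $\mathcal H$, every graph, every $n\ge1$ and every $B>0$ with $\Pi_{\mathcal H}(n+1)\le2^B$,
$$\mathcal E_n(\mathcal H,\to)\le3\,\kappa\Big(\frac{n+1}{B}\Big).$$

With two outcomes, every minimal cover has two members. With a common worst outcome, there are no covers at all. In both cases $\kappa(s)\le2/s$, and contour dimension $d$ gives the rate $O(d\log(n)/n)$. This recovers the learnability theorem of Lechner and Urner.

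Realizability can be removed by a standard enumeration argument.

**Corollary 1.** Suppose the bound of Theorem 1 is at most $\epsilon/4$ for some $n$. Then, for every distribution $P$, a sample of $O(n\log(2/\delta)/\epsilon^2)$ agents suffices to find $g$ with $\mathcal L_P(g)\le\inf_{h\in\mathcal H}\mathcal L_P(h)+\epsilon$ with probability at least $1-\delta$.

### 3.3 A Matching Lower Bound

Example 1 is only an obstacle to voting. Our main theorem shows that no other method does substantially better, on any domain.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Take any preference domain and any integers $n,r\ge1$, and put $s=\lceil n/r\rceil$. There are a finite feature space, a graph and a class $\mathcal H$ with $\mathrm{gd}(\mathcal H)\le r$ and $\mathrm{cd}(\mathcal H)\le Cr\log(2s)$ such that
$$\mathcal E_n(\mathcal H,\to)\ge c\,\kappa\big(8s\ln(4s+4)\big).$$

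The proof hides the target at a leaf of a binary tree. A report corresponds to a partition of the leaves into subtrees, labeled by members of a minimal cover. Whatever the learner decides there, it exposes one of these subtrees to one kind of agent. Exposing a subtree that contains the target is harmless, but the sample reveals too little to locate the target. A counting argument then turns the learner's exposures into an admissible weighting.

Together, Theorems 1 and 2 determine the worst case. Let $\mathcal E^*(n,d)$ be the supremum of $\mathcal E_n$ over all graphs and all classes of contour dimension at most $d$. For a sufficiently large universal $C$ and $C\log(2n)\le d\le n$,
$$c\,\kappa\Big(\frac{Cn\log^2n}{d}\Big)\ \le\ \mathcal E^*(n,d)\ \le\ 3\,\kappa\Big(\frac n{d\log_2(n+2)}\Big).$$
For $k$ outcomes and every $1\le r\le n$, the worst case over classes of graph dimension at most $r$ is likewise $\kappa(n/r)$, up to factors polylogarithmic in $nk$.

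### 3.4 When Are All Classes Learnable?

The contour dimension in Theorem 2 grows slowly with $n$. Under a mild condition it can be kept bounded, which gives an exact criterion.

**Theorem 3.** Suppose $\mathcal U$ has finite VC dimension as a family of subsets of $\mathcal Y$.

(a) If $\kappa(s)\to0$, then every class of finite contour dimension is PAC learnable with the strategic loss on every graph, in both the realizable and the agnostic case.

(b) Otherwise there are a graph and a class $\mathcal H$ with $\mathrm{gd}(\mathcal H)\le1$ and $\mathrm{cd}(\mathcal H)<\infty$ such that $\inf_n\mathcal E_n(\mathcal H,\to)>0$. If $\mathcal Y\subseteq\mathbb R$ and the temptation sets are intervals, then $\mathcal H$ can be chosen to be totally ordered pointwise, and hence of pseudo-dimension one.

## 4 The Price in Standard Preference Domains

We consider four kinds of preferences. Any outcome may be the correct one, and all real parameters of a type are taken to be rational.

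- **Unrestricted.** All weak orders on $k$ outcomes are allowed.
- **Euclidean.** The outcomes are $\{0,\dots,k-1\}$ or $[0,1]$, and an agent prefers outcomes closer to her peak. These preferences are single-peaked, the classical setting in which strategyproofness is attainable (Moulin 1980).
- **Lexicographic.** An outcome in $\{0,1\}^m$ consists of $m$ binary decisions. Each agent has a desired answer to each decision. She compares two outcomes by the first decision on which they differ.
- **Lotteries.** An outcome in $[0,1]^m$ gives the marginal probabilities of $m$ binary decisions. Agents maximize expected additive utility. Utilities with weights $\pm2^{-i}$ extend the lexicographic preferences to this domain.

Write $H_2$ for the binary entropy function.

**Theorem 4.**

(a) For unrestricted preferences on $k\ge4$ outcomes, $\frac1{10}\min\{1,k/s\}\le\kappa(s)\le\min\{1,k/s\}$.

(b) For Euclidean or lexicographic preferences on $k=2^m\ge4$ outcomes and $0<\gamma<1/6$, we have $\kappa(s)\ge\gamma$ whenever $s\le(k/2)^{1-H_2(3\gamma)}$.

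(c) For Euclidean preferences on $k=2^m$ outcomes and $0<\gamma<1$, we have $\kappa(s)\le\gamma$ whenever $s\ge16k^{1-\gamma/2}/\gamma$.

(d) For Euclidean preferences on $[0,1]$, we have $\kappa(s)\ge1/6$ for all $s$.

(e) For lotteries, $\kappa(s)\le(m+1)/s$.

Parts (b) and (c) rest on a connection to depth-robust graphs (Erdős, Graham, and Szemerédi 1975; Schnitger 1983). A partition into intervals is a directed path through their endpoints, and giving up on types deletes edges. Part (c) adapts the depth reduction of Valiant (1977). Part (b) uses a binary search with errors, in the spirit of the monotonicity test of Ergün et al. (2000).

In the next statement, tildes hide factors polylogarithmic in the displayed quantity.

**Corollary 2.** Let $\epsilon$ be smaller than a universal constant. Consider the number of agents needed for expected loss $\epsilon$ in the realizable case, in the worst case over graphs and over classes of graph dimension at most $r$.

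| Domain | Number of agents |
|---|---|
| Unrestricted, $k\ge4$ outcomes | $\tilde\Theta(rk/\epsilon)$ |
| Euclidean, $k=2^m\ge4$ outcomes | between $\tilde\Omega\big(rk^{1-O(\epsilon\log(1/\epsilon))}\big)$ and $\tilde O\big(rk^{1-\epsilon/6}/\epsilon\big)$ |
| Lexicographic, $m\ge2$ decisions | $\tilde\Omega\big(r\,2^{(1-O(\epsilon\log(1/\epsilon)))m}\big)$ |
| The same problems, with lotteries allowed in the output | $\tilde O(rm^2/\epsilon)$ |

Moreover, for Euclidean preferences on $[0,1]$, some class of pseudo-dimension one is not learnable on some graph.

In the second row the exponent of $k$ depends on the accuracy, while the ordinary Helly number is exactly $k$. So that number alone does not describe the price. In the last row the loss still requires that an agent receive her correct outcome with certainty. The lotteries serve to deter manipulation at uncertain reports.

## 5 Conclusion

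The statistical cost of discouraging manipulation is determined by how the agents' temptation sets cover the outcome space. Binary classification lies at the cheapest end of this scale. When the cost is high, the results point to two remedies: add an outcome that tempts nobody, or allow lotteries.

Our bounds leave logarithmic gaps, and we do not claim that the agnostic bound is tight. The learner is not computationally efficient. The lower bounds use specially constructed classes and graphs, and it remains open how large the price is for particular classes such as linear multi-label rules.

## Appendix: Proofs

### A.1 Proof of Observation 1

For (a), the constant weighting $1/t$ is admissible.

For (b), let $w$ be admissible. The family $\{U:w(U)>1/t\}$ contains no minimal cover with at least $t$ members, so its mass is at most $1-\gamma$. Every other $U$ has $\min\{1,1/(sw(U))\}\ge\min\{1,t/s\}$. ∎

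### A.2 Proof of Theorem 1

For every set of tests that some member of $\mathcal H$ passes entirely, fix one such member. Given sets of tests $F_1,F_2,\dots$, let $h_I$ be the member fixed for $\bigcup_{i\in I}F_i$.

**Lemma 1** (after Montasser 2026; Hanneke and Shaeiri 2026). Let $F_1,\dots,F_{n+1}$ be i.i.d. sets of tests, all passed almost surely by one $h^*\in\mathcal H$. For a uniformly random $I\subseteq[n]$, put
$$\rho=\max_{\zeta\in F_{n+1}}\Pr_I[h_I\text{ fails }\zeta],$$
with $\rho=0$ if $F_{n+1}$ is empty. If $\Pi_{\mathcal H}(n+1)\le2^B$, then $\mathbb E\rho\le2B/(n+1)$.

*Proof.* Fix $F_1,\dots,F_{n+1}$. Define $\rho_i$ like $\rho$, leaving out index $i$ instead of $n+1$. For each nonempty $F_i$, choose a test $\zeta_i\in F_i$ attaining $\rho_i$. One exists because the probabilities are multiples of $2^{-n}$.

Now let $I$ be a uniformly random subset of $[n+1]$, and put $K_I=\{i:h_I\text{ fails }\zeta_i\}$. The set $K_I$ is disjoint from $I$. It follows that $\Pr[i\in K_I]=\rho_i/2$, and that $\Pr[K_I=K]\le2^{-|K|}$ for every $K$.

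Since $K_I$ takes at most $2^B$ values, $\mathbb E\,2^{|K_I|}\le2^B$. Jensen's inequality gives $\sum_i\rho_i=2\,\mathbb E|K_I|\le2B$. The claim follows by exchangeability. ∎

**The random weighting.** Put $s=(n+1)/B$. The admissible weightings form a closed subset of the compact metrizable space $[0,\frac12]^{\mathcal U}$. Indeed, each minimal cover imposes the closed condition that one of its weights is zero or their sum is at most one. Each function $w\mapsto\min\{1,1/(sw(U))\}$ is continuous.

Consider the game in which one player picks a distribution $\nu$ on admissible weightings and the other picks $\mu$. The expected value of this function is bilinear in $(\nu,\mu)$ and continuous in $\nu$, which ranges over a compact convex set. By the minimax theorem (Sion 1958), some $\nu$ satisfies
$$\mathbb E_{w\sim\nu}\min\{1,1/(sw(U))\}\le\kappa(s)\qquad\text{for every }U\in\mathcal U. \tag{2}$$

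**The learner.** Let $F_i$ be the set of tests of the $i$th agent. Let $p_z$ be the law of $h_I(z)$ for uniform $I\subseteq[n]$. Draw $w\sim\nu$ independently of the sample. Call $U$ *light at $z$* if $p_z(U)<w(U)$.

The light sets do not cover $\mathcal Y$. Otherwise they would contain a minimal cover $\mathcal C$, whose weights are all positive, and
$$1\le\sum_{U\in\mathcal C}p_z(U)<\sum_{U\in\mathcal C}w(U)\le1.$$
Let $g(z)$ be an outcome outside all light sets. If some outcome has $p_z$-probability above $\frac12$, choose that one. It lies in no light set because $w\le\frac12$.

**The loss.** Take a fresh agent $(x,\tau)$ and define $\rho$ as in Lemma 1. Suppose $\rho<w(U_\tau)$. Then $p_x(y)>\frac12$, so $g(x)=y$. Also $U_\tau$ is light at every $z$ with $x\to z$, so $g(z)\notin U_\tau$. The loss is therefore at most
$$\mathbb 1[\rho\ge w(U_\tau)]\le(1+s\rho)\min\{1,1/(sw(U_\tau))\}.$$
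The weighting is independent of $(\rho,\tau)$. By (2) and Lemma 1, the expected loss is at most $(1+s\,\mathbb E\rho)\,\kappa(s)\le3\kappa(s)$. ∎

### A.3 Proof of Corollary 1

Fix $h\in\mathcal H$ whose loss is within $\epsilon/4$ of the infimum. Replace the tests of every agent on which $h$ has loss one by the empty set. Lemma 1 applies to the resulting sets, and empty sets do not affect the laws $p_z$.

Consequently, run the learner on those of $n$ agents on which $h$ has loss zero. The probability that a fresh agent has loss zero under $h$ and loss one under the output has expectation at most $\epsilon/4$. By Markov's inequality, the output has loss at most $\mathcal L_P(h)+\epsilon/2$ with probability at least $\frac12$.

Draw $\lceil\log_2(2/\delta)\rceil$ blocks of $n$ agents. Run the learner on every subset of each block that is consistent with $\mathcal H$, with independent randomness. With probability at least $1-\delta/2$, some output has loss at most $\mathcal L_P(h)+\epsilon/2$.

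By Hoeffding's inequality, $O((n+\log(2/\delta))/\epsilon^2)$ further agents estimate the losses of all outputs to within $\epsilon/8$, with probability at least $1-\delta/2$. Return the empirically best output. ∎

### A.4 The Hard Instance

Fix an integer $s\ge1$ and a finitely supported $\mu$. Put
$$D=4s+2,\qquad q=\frac1{1200s}.$$
For each $U\in\operatorname{supp}\mu$, fix a type $\tau_U$ with temptation set $U$, and call its correct outcome $y_U$. For each minimal cover $\mathcal C\subseteq\operatorname{supp}\mu$ and each $U\in\mathcal C$, fix a *private outcome* $o_{\mathcal C,U}$ that lies in $U$ and in no other member of $\mathcal C$.

Consider the complete binary tree of depth $D$, whose nodes are the binary strings of length at most $D$. A *cut* is a set $K$ of nodes that contains exactly one prefix of every leaf and satisfies $2\le|K|\le D+1$.

**Points.** There is an *agent point* $x_{U,F}$ for each $U\in\operatorname{supp}\mu$ and each set $F$ of nodes. There is a *report point* $z_{\mathcal C,\pi}$ for each minimal cover $\mathcal C\subseteq\operatorname{supp}\mu$ and each injection $\pi$ from a cut into $\mathcal C$.

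**Edges.** We put $x_{U,F}\to z_{\mathcal C,\pi}$ when $U\in\mathcal C$ and either $U$ is outside the image of $\pi$ or $\pi^{-1}(U)\in F$. There are no other edges.

**Hypotheses.** For each leaf $\theta$, let
$$h_\theta(x_{U,F})=y_U,\qquad h_\theta(z_{\mathcal C,\pi})=o_{\mathcal C,\pi(v)},$$
where $v$ is the prefix of $\theta$ in the cut on which $\pi$ is defined.

**Distributions.** A secret $\sigma$ declares one child of each internal node *good* and the other *bad*. To draw an agent from $P_\sigma$, draw $U\sim\mu$ and make each internal node *active* independently with probability $q$. Let $F$ be the set of bad children of active nodes, and output $(x_{U,F},\tau_U)$.

Let $\theta$ be the leaf reached by following good children. If $U\in\mathcal C$ and $h_\theta(z_{\mathcal C,\pi})\in U$, then $U=\pi(v)$ for a prefix $v$ of $\theta$. This node is good, so it is not in $F$, and there is no edge from $x_{U,F}$ to $z_{\mathcal C,\pi}$. Thus $h_\theta$ has loss zero, and $P_\sigma$ is realizable.

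**Exposure.** Choose $\sigma$ uniformly. Let a learner see a fixed number of agents, at most $2s$, and output $g$. An internal node is *revealed* if it was active for some sampled agent. A node is *safe* if it is the good child of a revealed node.

Call $U$ *lost* if $g(z_{\mathcal C,\pi})\in U$ for some report point with $U\in\mathcal C$ outside the image of $\pi$. Define
$$W_U=\{v:\text{some }z_{\mathcal C,\pi}\text{ has }\pi(v)=U\text{ and }g(z_{\mathcal C,\pi})\in U\}.$$
Let $a_U=\infty$ if $U$ is lost. Otherwise let $a_U$ be the number of nodes in $W_U$ that are not safe.

A *rooted subtree* is a nonempty prefix-closed set of nodes. Let $\mathcal G$ be the event that in every rooted subtree at most half of the nodes are revealed.

**Lemma 2.**

(i) $\Pr[\mathcal G]\ge\frac12$.

(ii) Conditionally on the sample and the learner's randomness, the expectation of $\mathcal L_{P_\sigma}(g)$ is at least $10^{-4}\,\mathbb E_{U\sim\mu}\min\{1,a_U/s\}$.

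(iii) Suppose $\mathcal G$ holds and $\mathcal C\subseteq\operatorname{supp}\mu$ is a minimal cover with no lost member. Then for every integer $0\le a\le s$, fewer than $8a+6$ members of $\mathcal C$ have $a_U\le a$.

*Proof.* (i) Nodes are revealed independently, each with probability at most $2sq=1/600$. There are at most $4^M$ rooted subtrees with $M$ nodes. Hence $\mathcal G$ fails with probability at most
$$\sum_{M\ge1}4^M\,2^M\,600^{-M/2}<\sum_{M\ge1}3^{-M}=\tfrac12.$$

(ii) If $U$ is lost, then every agent of type $\tau_U$ can reach an outcome in $U$.

Suppose $U$ is not lost. The sample depends on $\sigma$ only through its values at revealed nodes, so the other values remain independent and uniform. Every node of $W_U$ that is not safe is therefore bad with conditional probability $1$ or $\frac12$.

Choose at least $a_U/2$ such nodes with distinct parents. For a fresh agent they belong to $F$ independently, each with probability at least $q/2$. If one of them does, the agent can reach an outcome in $U$, by the definition of $W_U$. The conditional loss on type $\tau_U$ is thus at least
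$$1-e^{-qa_U/4}\ge\tfrac12\min\{1,a_U/(4800s)\}\ge10^{-4}\min\{1,a_U/s\}.$$

(iii) Suppose a set $J\subseteq\mathcal C$ of $8a+6$ members has $a_U\le a$ throughout. Call a node *popular* if it is not safe and lies in $W_U$ for more than half of the $U\in J$. There are at most $2a$ popular nodes.

Let $T$ consist of the nodes all of whose nonempty prefixes are safe or popular. It is a rooted subtree. Distinct safe nodes of $T$ have distinct revealed parents in $T$, so $\mathcal G$ gives
$$|T|\le1+2a+|T|/2.$$
Hence $|T|\le4a+2\le D$, and $T$ contains no leaf of the full tree.

The children of nodes of $T$ that lie outside $T$ form a cut $K$ with $|K|=|T|+1\le4a+3$. Each $v\in K$ is neither safe nor popular, so $v\notin W_U$ for at least $4a+3$ members of $J$. A greedy choice gives an injection $\pi:K\to J$ with $v\notin W_{\pi(v)}$ for every $v\in K$.

The outcome $g(z_{\mathcal C,\pi})$ lies in some $U\in\mathcal C$. Since $U$ is not lost, $U=\pi(v)$ for some $v\in K$. Then $v\in W_{\pi(v)}$, a contradiction. ∎

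### A.5 Proof of Theorem 2

**One copy.** Put $\Lambda=8\ln(4s+4)$. On the event $\mathcal G$, define
$$w(U)=\frac1{\Lambda(a_U+1)}\quad\text{if }U\in\operatorname{supp}\mu\text{ and }a_U\le s,$$
and $w(U)=0$ otherwise.

Consider a minimal cover with positive weights, and list its values $a_U$ as $a_1\le a_2\le\cdots$. By Lemma 2(iii), $i<8a_i+6$ for every $i$. The cover therefore has at most $8s+5$ members, and its total weight is at most
$$\frac8\Lambda\sum_{i=1}^{8s+5}\frac1{i+2}\le\frac8\Lambda\ln\frac{8s+7}2\le1.$$
So $w$ is admissible, and
$$\kappa_\mu(\Lambda s)\le\mathbb E_\mu\min\{1,(a_U+1)/s\}\le\mathbb E_\mu\min\{1,a_U/s\}+1/s.$$
By Lemma 2(i) and (ii), every learner that sees at most $2s$ agents has expected loss at least
$$\tfrac12\cdot10^{-4}\big(\kappa_\mu(\Lambda s)-1/s\big). \tag{3}$$

**Several copies.** Take $r$ disjoint copies of the instance, with independent secrets. A hypothesis chooses one leaf in each copy, and an agent comes from a uniformly random copy.

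Condition on the number of sampled agents from each copy. At least half of the copies receive at most $2s$ agents. For each of them, the data from the other copies is independent auxiliary randomness, so (3) applies. The overall expected loss is at least half of (3).

If $\kappa(\Lambda s)\ge4/s$, choose $\mu$ with $\kappa_\mu(\Lambda s)\ge\kappa(\Lambda s)/2$. This gives the required lower bound.

**Dimensions.** Within a copy, the leaves passing a test $(z,\mathcal Y\setminus\{o\})$ are all the leaves below one node, or none. Any two such sets are nested or disjoint, so no two such tests are shattered. Hence $\mathrm{gd}(\mathcal H)\le r$.

The result of an arbitrary test changes at most $D$ times as $\theta$ runs through the leaves from left to right. If $N_j$ of $N$ tests lie in copy $j$, the number of patterns is at most
$$\prod_j(1+DN_j)\le(1+DN/r)^r.$$
Shattering requires $2^{N/r}\le1+DN/r$, so $\mathrm{cd}(\mathcal H)=O(r\log(2s))$.

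**The remaining case.** If $\kappa(\Lambda s)<4/s$, use the classical construction with no edges. Take $r$ points of mass $1/(2rs)$, each with one of two types that have different correct outcomes, chosen uniformly. Put the remaining mass on one point with a fixed type. The class consists of the $2^r$ possible labelings, so both dimensions are at most $r$.

Each of the $r$ points is unseen with probability at least $\frac12$, and is then misclassified with probability at least $\frac12$. The expected loss is at least $1/(8s)\ge\kappa(\Lambda s)/32$. ∎

### A.6 Proof of Theorem 3

Part (a) follows from (1), Theorem 1 and Corollary 1.

For (b), monotonicity gives $\gamma>0$ with $\kappa(s)\ge\gamma$ for all $s$. Let $d_0\ge1$ bound the VC dimension of $\mathcal U$. Call a sequence of outcomes *tame* if membership in each $U\in\mathcal U$ changes at most $2d_0$ times along it. Subsequences of tame sequences are tame.

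Every sufficiently long sequence of distinct outcomes has a tame subsequence of any prescribed length. To see this, color each subsequence of length $d_0+1$ by a membership pattern that $\mathcal U$ does not produce on it. Ramsey's theorem gives a long subsequence on which the color is constant. A binary sequence with at least $2d_0+1$ changes contains every pattern of length $d_0+1$ as a subsequence. So the monochromatic subsequence is tame.

**A fixed sample size.** Fix $n$ and put $s=n$. In the instance of Section A.4, keep only the report points whose outcomes $o_{\mathcal C,\pi(v)}$ form a tame sequence when the cut is read from left to right. Define lost sets, $W_U$ and $a_U$ using these points. Realizability and Lemma 2(i) and (ii) are unaffected.

There are at most $2^{2^{D+1}}$ possible sets $W_U$. By the pigeonhole principle and the Ramsey argument, there is an integer $t\ge2$ with the following property. Any $t$ members of a minimal cover include $D+1$ members that have the same set $W_U$ and whose private outcomes can be arranged in a tame sequence. This $t$ depends only on $s$ and $d_0$. Now choose $\mu$ with $\kappa_\mu(4t/\gamma)\ge\gamma/2$.

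We claim that on $\mathcal G$, every minimal cover whose members all have $a_U\le s$ has fewer than $t$ members. Otherwise take $D+1$ members as above, with common set $W$. Let $T$ consist of the nodes all of whose nonempty prefixes are safe or in $W$. Then $|T|\le1+s+|T|/2$, so $|T|\le D$.

As in Lemma 2(iii), the children just outside $T$ form a cut, and this cut is disjoint from $W$. Assign the chosen members to it in their tame order. The resulting report point was kept. Since no member of the cover is lost, the value of $g$ at this point places a node of the cut in $W$. This contradiction proves the claim.

Hence the weighting that gives $1/t$ to each $U\in\operatorname{supp}\mu$ with $a_U\le s$, and zero to all other sets, is admissible. It follows that
$$\gamma/2\le\mu\{U:a_U>s\}+\gamma/4.$$
By Lemma 2(i) and (ii), the expected loss with $n$ agents is at least $10^{-4}\gamma/8$.

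**All sample sizes.** Take the disjoint union of these instances over $n$. Index hypotheses by $\theta\in\{0,1\}^{\mathbb N}$, with each instance reading the prefix of $\theta$ of the appropriate length. The lower bound now holds for every $n$.

The level sets of $\theta\mapsto h_\theta(z)$ are still nested or disjoint, so the graph dimension is at most one. Each test changes its result at most $2d_0$ times along the lexicographic order of $\theta$. Thus $\Pi_{\mathcal H}(N)\le2d_0N+1$, and the contour dimension is finite.

If the temptation sets are intervals, take $d_0=2$ and use increasing sequences in place of tame ones. They are tame, and sorting replaces Ramsey's theorem. Then $h_\theta(z)$ is nondecreasing in $\theta$ for every $z$, so the class is totally ordered. ∎

### A.7 Proof of Theorem 4

**(a)** Members of a minimal cover have distinct private outcomes, so there are at most $k$ of them. Observation 1(a) gives the upper bound.

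Every proper subset of $\mathcal Y$ is a temptation set. Let $\mu$ be uniform on these sets. A family $\mathcal V$ of mass greater than $\frac45$ has more than $\frac45(2^k-1)\ge\frac34\,2^k$ members. By Pajor's lemma (1985), a finite family shatters at least as many sets as it has members.

Thus more than three quarters of the sets $R\subseteq\mathcal Y$ are shattered by $\mathcal V$. More than three quarters have $\mathcal Y\setminus R\in\mathcal V$, and at least half have $|R|\ge k/2$. Choose $R$ with all three properties.

For each $i\in R$, choose $U_i\in\mathcal V$ with $U_i\cap R=\{i\}$. These sets and $\mathcal Y\setminus R$ cover $\mathcal Y$, and every minimal subcover contains all the $U_i$. Apply Observation 1(b) with $\gamma=\frac15$ and $t=k/2$.

**(b)** Identify $\{0,1\}^m$ with $\{0,\dots,k-1\}$ by binary expansion. A *block* is the set of outcomes with a given prefix. A *segment* is a nonempty initial or final part of a block, other than $\mathcal Y$ itself.

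Every segment is a temptation set in both domains. In the Euclidean domain, put the peak at its midpoint. In the lexicographic domain, let the desired answers be the block's prefix followed by all zeros or all ones. In either case the segment is ranked strictly above all other outcomes, and we take $y$ to be a best outcome outside it.

Let $u$ be a uniformly random odd integer in $(0,k)$. For $1\le j\le m-1$, let $c_j(u)$ be the midpoint of the dyadic interval of length $2^{m-j+1}$ that contains $u$. These are the points queried by a binary search for $u$. The first $j-1$ comparisons determine $c_j(u)$, and all $m-1$ comparisons determine $u$.

Let $\alpha<\beta$ be the numbers $u$ and $c_j(u)$ in increasing order, and call $(\alpha,\beta)$ an *edge*. The three sets
$$[0,\alpha),\qquad[\alpha,\beta),\qquad[\beta,k)$$
are segments. Let $\mu$ be the law of a uniformly chosen one of them, for uniform $u$ and $j$.

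Let $\mathcal V$ have mass greater than $1-\gamma$. Call an edge *intact* if all three of its sets belong to $\mathcal V$. A random edge fails to be intact with probability at most $3\gamma$.

Let $\varphi(\beta)$ be the largest number of vertices on an increasing path of intact edges that ends at $\beta$, and let $t=\max\varphi$. Every intact edge has $\varphi(\alpha)<\varphi(\beta)$. Define
$$e_j(u)=\mathbb 1[u>c_j(u)]\ \oplus\ \mathbb 1[\varphi(u)>\varphi(c_j(u))].$$
This bit is zero when the edge is intact, so its mean over $u$ and $j$ is at most $3\gamma<\frac12$.

From $\varphi(u)$ and $e_1(u),\dots,e_{m-1}(u)$, one can run the binary search and recover $u$. Subadditivity of entropy and concavity of $H_2$ give
$$m-1\le\log_2t+(m-1)H_2(3\gamma).$$
Thus $t\ge(k/2)^{1-H_2(3\gamma)}>1$. An intact path with $t$ vertices partitions $\mathcal Y$ into $t+1$ members of $\mathcal V$, and a partition is a minimal cover. Apply Observation 1(b).

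**(c)** Temptation sets are intervals. Arrange the outcomes in a binary search tree with $m+1$ levels. The *level* of a nonempty interval is that of its highest node. Given $\mu$, discard the intervals on the $j=\lfloor\gamma(m+1)/2\rfloor$ levels of least mass. Their total mass is at most $\gamma/2$.

Let $\mathcal C$ be a minimal cover by the remaining intervals. For a node $v$, let $N(v)$ count the members of $\mathcal C$ contained in the subtree of $v$. Empty subtrees have count zero.

Suppose the level of $v$ is kept. At most two members of a minimal interval cover contain a given point. So $N(v)$ is at most two plus the sum of the counts of its children.

Suppose the level of $v$ is discarded. A member that contains $v$ must then extend outside the subtree of $v$, so it contains one child's entire subtree. By minimality, no member lies inside that child's subtree. So $N(v)$ is at most the count of the other child.

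Induction over the levels gives
$$|\mathcal C|\le2(2^{m+1-j}-1)\le8k^{1-\gamma/2}.$$
Give weight $1/(8k^{1-\gamma/2})$ to the remaining temptation sets and weight zero to the discarded ones. This is admissible, so $\kappa_\mu(s)\le\gamma/2+8k^{1-\gamma/2}/s\le\gamma$.

**(d)** In the construction of (b), replace each segment $[\alpha,\beta)$ by
$$\Big(\frac{\alpha-1/3}k,\ \frac{\beta+1/3}k\Big)\cap[0,1].$$
This is a Euclidean temptation set. A partition into segments becomes a minimal cover of $[0,1]$, with private outcomes $(\alpha+\frac12)/k$. Letting $k\to\infty$ gives $\kappa(s)\ge\gamma$ for every $s$ and every $\gamma<1/6$.

**(e)** The complement of a temptation set in the cube is a convex subset of $\mathbb R^m$. By Helly's theorem, a finite family of such sets with empty intersection has a subfamily of at most $m+1$ sets with empty intersection. So minimal covers have at most $m+1$ members, and Observation 1(a) applies. ∎

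### A.8 Proof of Corollary 2

The first lower bound follows from Theorem 2 and Theorem 4(a). The next two follow from Theorem 2 and Theorem 4(b) with $\gamma=2\epsilon/c$.

For the upper bounds, apply Theorem 1 with $B=r\log_2((n+1)k^2)$, which is valid by (1). Use Theorem 4(a) for the first row, and Theorem 4(c) with $\gamma=\epsilon/3$ for the second.

In the last row the class still takes values in $\{0,1\}^m$, so the same $B$ is valid with $k=2^m$. Theorem 4(e) then bounds the expected loss by
$$\frac{3r(m+1)\big(2m+\log_2(n+1)\big)}{n+1}.$$

The final statement follows from Theorem 4(d) and Theorem 3(b), since intervals have VC dimension at most two. ∎
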